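# A Square-Root Barrier for Strictly Truthful Rounds in Open Polls with Three or More Answers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The helpful opinion poll of Jurca and Faltings alternates between honest rounds, from which the agents learn, and rounds of lies, which adjust the payments to a prior that the principal does not know. We determine how many of the first $T$ rounds can be honest in strict equilibrium. With three or more answers, any mechanism that scores a report against those of the same round can be held to $f(T)\sqrt T$ honest rounds for infinitely many $T$, where $f$ grows arbitrarily slowly. One fixed prior does this, even if the agents choose their pure strategies to assist the principal. Conversely, one mechanism has a strict equilibrium with $\Omega(\sqrt T)$ honest rounds for every self-predicting prior supported away from the boundary of the simplex. With two answers it obtains $\Omega(T)$. If the other rounds reveal no opinions, the best convergence rate valid for all these priors is $T^{-1/4}$ with three or more answers, whereas two answers allow $T^{-1/2}$.

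## 1. INTRODUCTION

An answer to a hypothetical question cannot be checked, so its reward has to come from a comparison with other answers. The peer prediction method [10] turns this comparison into a strict incentive for honesty, provided that the principal knows the agents' beliefs. The Bayesian Truth Serum [11] dispenses with that knowledge, but asks each agent for a forecast as well.

Jurca and Faltings proposed polls that need neither, first for two answers [7] and then for any number [8]. They prove that no payment is strictly truthful for all priors, and they therefore tolerate some lies. Matching reports on an answer $a$ earn $1/q_a$, where $q$ is the published histogram. Lies move $q$ towards the agents' beliefs, and honest rounds move those beliefs towards the truth. The convergence theorem of [8] is stated for every prior and gives no rate. The authors name slow convergence as a drawback, because honest rounds may be only a fraction of all rounds.

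The payment was later developed into the Peer Truth Serum [4], whose asymptotic accuracy is proved under an informedness condition on beliefs. The closest quantitative result is that of Radanovic and Faltings [12], who tune $q$ with a bandit algorithm and incur $O(\log T)$ dishonest reports. Their agents do not learn from one another, so the principal searches for a fixed target. Han et al. [5] also learn incentive constraints online, on independent tasks from a fixed distribution. In an open poll, each honest round moves the target.

This paper shows that the moving target can consume almost the whole poll. We work with the self-predicting priors of [8], supported away from the boundary of the simplex, and obtain three results.

First, with three or more answers no mechanism can guarantee more than order $\sqrt T$ strictly truthful rounds (Section 3). With four or more, this holds even for priors that with high probability remain self-predicting forever. If agents also learn from partly informative lies, the bound weakens only by a factor $\sqrt{\log T}$. These bounds concern pure strategies and payments settled within a round, and they hold along a sequence of times, as in [1].

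Second, the payment of [8] with a different rule for $q$ attains order $\sqrt T$ in a strict equilibrium (Section 4.1). It attains order $T$ with two answers, and with three if self-prediction persists. Both thresholds on the number of answers are therefore exact.

Third, when lies reveal no opinions, passing from two answers to three slows the best guaranteed convergence from $T^{-1/2}$ to $T^{-1/4}$ (Section 4.2).

## 2. THE SETTING

The answers are $A=\{1,\dots,N\}$. A population profile $\omega\in\Delta(A)$ is drawn from a prior $p$ known to the agents but not to the principal. Each round brings $m\ge2$ new agents, whose opinions are independent draws from $\omega$. We write $\omega(S)=\sum_{a\in S}\omega_a$.

For a belief about $\omega$, put $\mu_a=\mathbb E\,\omega_a$ and $Q_{ab}=\mathbb E\,\omega_a\omega_b$. An agent holding $a$ assigns probability $\Pr[b|a]=Q_{ab}/\mu_a$ to a peer holding $b$. The belief is *self-predicting* if

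$$\Pr[a|a]>\Pr[a|b]\qquad\text{for all }a\ne b. \tag{1}$$

A prior is *admissible* if it satisfies (1) and is supported on $\{\min_a\omega_a\ge\kappa\}$ for some $\kappa>0$. The principal need not know $\kappa$.

The histogram of each round is published. Before each round, a *mechanism* announces a payment $\tau(a,\cdot)$, a function of the agent's report $a$ and the other reports of that round. The choice may depend on all earlier histograms and on a random seed.

A *behavior* selects for each round a pure strategy $A\to A$, used by all its agents. The selection may depend on $p$ and on everything announced so far. Our lower bounds do not require it to be an equilibrium, so agents may even use their reports to spell out the prior. All rules are assumed measurable.

A round is *honest* if the truthful strategy is selected and is a strict Bayesian Nash equilibrium under the current belief. Other rounds are *lost*. Let $H_T$ be the number of honest rounds among the first $T$. We consider two learning rules:

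- **Selective learning**, as in [8]: agents apply Bayes' rule to the reports of honest rounds only.
- **Full learning**: agents apply Bayes' rule to all reports, given the strategies used.

A behavior is *pooling* if its strategy in every lost round is constant. The two rules then coincide.

Whether a round is honest is settled before its opinions are drawn. We may therefore let honest rounds read their opinions, $m$ at a time, from an infinite *list* of independent draws from $\omega$. We say that (1) *persists* if it holds after updating $p$ on each initial segment of this list. For $N=2$, condition (1) says that $\omega_1$ has positive variance, so it always persists.

## 3. TRUTHFUL REPORTING

Suppose the agents know the ratio $\omega_1/\omega_2$ to within $e^{-B}$. Those holding opinions 1 and 2 then have almost the same beliefs, and a payment that separates them must be accurate to about $B$ digits. After $n$ honest rounds, $B$ can be nearly proportional to $n$.

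A third answer lets the beliefs keep moving in another direction. We will show that nearly $n$ of the honest rounds then require *new* sets of $B$ digits. A round conveys only a bounded number of digits, so $T$ must be nearly $n^2$.

**Theorem 1.** *Let $N\ge3$ and $f(T)\to\infty$. For each learning rule there are a distribution over admissible priors and times $T_1<T_2<\cdots$ such that, for every mechanism and behavior, almost surely for all large $k$,*

$$H_{T_k}\le\begin{cases}f(T_k)\sqrt{T_k}&\text{under selective learning,}\\ f(T_k)\sqrt{T_k\log T_k}&\text{under full learning.}\end{cases}$$

*If $N\ge4$ and $\eta>0$, the distribution for selective learning can be chosen so that, under each of its priors, (1) persists with probability at least $1-\eta$.*

By Fubini's theorem, each mechanism and behavior obey the bound almost surely for some fixed prior.

### 3.1 The priors

We use coordinates in $[1/3,2/3]$. For $N=3$ and $N=4$ respectively, put

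$$\omega=\big((1-x)u,\ (1-x)(1-u),\ x\big),\qquad \omega=\big(su,\ s(1-u),\ (1-s)x,\ (1-s)(1-x)\big).$$

Each further answer $j\ge5$ is added by replacing $\omega$ with $((1-z_j)\omega,z_j)$. Let $z$ collect all coordinates other than $u$ and $x$. In every case $u=\omega_1/(\omega_1+\omega_2)$, and each $\omega_a$ is affine in each coordinate. At $x=0$, the frequency $\omega_3$ vanishes and all the others are bounded below by a positive constant.

**Scales.** Start from $\varepsilon_0=1/(12m)$. Given $\varepsilon_{k-1}$ and a large integer $B_k$, set

$$R_k=\lceil k\varepsilon_{k-1}^{-2}\rceil,\qquad \varepsilon_k=e^{-B_k},\qquad h_k=\varepsilon_k^{1/(2N+2)},\qquad n_k=2R_kB_k,\qquad T_k=\lfloor M_kB_k/k\rfloor,$$

where $M_k$ and a further parameter $D_k$ depend on the learning rule:

| | $M_k$ | $D_k$ |
|---|---|---|
| selective | $\lfloor B_k/R_k\rfloor$ | $mn_k$ |
| full | $\lfloor B_k/(R_k\log B_k)\rfloor$ | $mT_k$ |

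As $B_k\to\infty$ with $k$ fixed, $n_k/\sqrt{T_k}$ stays bounded in the first case and $n_k/\sqrt{T_k\log T_k}$ in the second. Choose $B_k$ so large that $n_k$ is at most the bound in Theorem 1, and also

$$\varepsilon_k\le\varepsilon_{k-1}^{m+1},\qquad h_k\le2^{-k},\qquad M_k\ge k,\qquad B_k\ge k^2,\qquad T_k>T_{k-1}.$$

In both cases $\rho_k=M_k/D_k$ satisfies

$$\rho_k\to0,\qquad M_k\log(1/\rho_k)=o(B_k)\qquad(k\to\infty). \tag{2}$$

**The base measure.** Under $\nu$ all coordinates are independent, $x$ and $z$ are uniform, and

$$u=\tfrac12+\sum_{k\ge1}w_k\varepsilon_k,$$

with independent digits $w_k$ uniform on $\{0,\dots,m-1\}$.

**The noise.** Let $\xi=x$ under selective learning and $\xi=(x,z)$ under full learning. Let $d\le N-2$ be its dimension. For each level $k$ and digit value $w$, place independent uniform $[-1,1]$ variables on the grid $h_k\mathbb Z^d$, and let $G_{k,w}$ be their multilinear interpolant. For a small constant $\beta\le1/2$, the prior is

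$$p\propto g\,\nu,\qquad g=1+\beta\sum_{k\ge1}h_k^2\,G_{k,w_k}(\xi).$$

Thus $|g-1|\le\beta$, the function $g$ is $2\beta$-Lipschitz in $x$, and $p\le3\nu$.

**Lemma 1.** *For small $\beta$, these priors are admissible and satisfy the last assertion of Theorem 1.*

*Proof.* With $X_a=\omega_a/\mu_a$, condition (1) reads $\mathbb EX_a^2>\mathbb EX_aX_b$. Each $\omega_a$ is a product of coordinates and complements of coordinates. When the coordinates are independent and nondegenerate, we can compare the two sides factor by factor:

- Factors shared by $\omega_a$ and $\omega_b$ contribute equally.
- The coordinate that appears in one and is complemented in the other contributes more than 1 on the left and less than 1 on the right.
- The remaining factors contribute at least 1 on the left and exactly 1 on the right.

Hence $\nu$ satisfies (1), and so does $p$ for small $\beta$.

Now take $N\ge4$ and selective learning. After any initial segment of the list, the coordinates of $z$ are independent of each other and of $(u,x)$. The comparison above therefore still applies, except when one answer is in $\{1,2\}$ and the other in $\{3,4\}$. For such a pair, after canceling shared factors, the left side exceeds 1 and the right side is at most

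$$(1-4\operatorname{Var}s)\,(1+9|\operatorname{Cov}(u,x)|).$$

Let $\operatorname{Var}^0$ denote posterior variance starting from $\nu$. Then $\operatorname{Var}s=\operatorname{Var}^0s$. The posterior mean of $u$ given $x$ is $O(\beta)$-Lipschitz, so $|\operatorname{Cov}(u,x)|=O(\beta)\operatorname{Var}^0x$. Consequently (1) persists whenever the supremum of $\operatorname{Var}^0x/\operatorname{Var}^0s$ along the list is at most $c/\beta$, for an absolute constant $c$.

Both variances belong to truncated beta distributions. Under $\nu$, each of them times the length of the segment converges almost surely to a positive limit. The supremum is thus almost surely finite. Since $p\le3\nu$, it exceeds $c/\beta$ with probability at most $\eta$ once $\beta$ is small. ∎

### 3.2 Proof of Theorem 1

We use three classical facts. The first two follow from the Remez inequality [2], and the third from the two-constants theorem [13].

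- **(F1)** A polynomial of degree $q$ that is bounded by 1 on a subinterval of $[0,1]$ of length $l$ is bounded by $(4/l)^q$ on $[0,1]$.
- **(F2)** If a polynomial of bounded degree has a coefficient of modulus 1, the part of the unit cube where its modulus is at most $\delta$ has volume $O(\delta^c)$.
- **(F3)** Let $F$ be holomorphic with $|F|\le1$ on a disc of radius $\rho$ with real center. If $|F|\le\delta$ at the real points within $\rho/8$ of the center, then $|F|\le\delta^c$ on the concentric disc of radius $\rho/2$, with $c>0$ absolute.

We show that $\Pr[H_{T_k}\ge n_k]=O(1/B_k)$. The Borel–Cantelli lemma and Lemma 1 then give the theorem. Fix a large $k$ and drop the index. Constants may depend on $N,m,\beta$, and $o(B)$ refers to $k\to\infty$, uniformly in all other choices.

Since $p\le3\nu$, we lose only a factor 3 by drawing the true profile $\omega^*$ from $\nu$, independently of the noise. Fix $\omega^*$, with coordinates $(u^*,x^*,z^*)$, and fix the seed.

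A *transcript* records, for each of the first $T$ rounds, the histogram, the strategy, and whether the round was honest. There are $e^{O(T)}$ transcripts. Each determines the payments and the likelihood after every round $t$:

$$L_t(\omega)=\prod\frac{\omega(S)}{\omega^*(S)}.$$

The product has one factor for each report from which the agents have learned, and $S$ is the set of opinions mapped to that report. The agents' belief is proportional to $L_tg\,\nu$.

**Step 1: typical transcripts.** Fix the noise and a profile $\omega$. An honest round multiplies the conditional expectation of $\sqrt{L_t(\omega)}$ by

$$\Big(\sum_a\sqrt{\omega_a\omega_a^*}\Big)^m\le e^{-c|\omega-\omega^*|^2},$$

and any other round multiplies it by at most 1. So $\sqrt{L_t(\omega)}\,e^{c|\omega-\omega^*|^2H_t}$ is a supermartingale, which ever exceeds $T^N$ with probability at most $T^{-N}$. For $t\le T$ its logarithm is $O(T)$-Lipschitz in $\omega$. A union bound over a $1/T$-net shows that, with probability $1-O(1/T)$,

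$$L_t(\omega)\le T^{O(1)}e^{-2c|\omega-\omega^*|^2H_t}\qquad(t\le T,\ \omega\in\operatorname{supp}\nu). \tag{3}$$

Also $M=o(n)$. Hence, with probability $1-e^{-\Omega(n)}$, the list provides an answer 3 in at least $(m+1)M$ of the honest rounds numbered $n/2+1,\dots,n$.

Call a transcript *typical* if it has at least $n$ honest rounds and has both properties. Fix one. We will prove that the noise makes truthfulness a strict equilibrium in all its honest rounds with probability at most

$$e^{-MB/(6m)}. \tag{4}$$

As $B\le T\le MB/k$, a union bound over transcripts then finishes the proof.

Select $M$ honest rounds, numbered between $n/2+1$ and $n$, such that the exponent of $\omega_3$ in the likelihood grows by at least $m+1$ from each to the next. From now on $L_j$ denotes the likelihood at the start of the $j$th selected round, and $\alpha_j$ that exponent. Each $L_j$ has at most $D$ factors.

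Call a profile *near* if its first $k-1$ digits agree with those of $u^*$, and *far* otherwise. Far profiles have $|u-u^*|\ge\varepsilon_{k-1}/2$. Since $\varepsilon_{k-1}^2n\ge kB$, inequality (3) gives

$$L_j\le e^{o(B)}\ \text{ on }\operatorname{supp}\nu,\qquad L_j\le\varepsilon^{m+1}\ \text{ on far profiles}. \tag{5}$$

**Step 2: an honest round nearly imposes a linear equation on the noise.** Let $\ell_j(\omega)$ be the expectation of $\tau(1,\cdot)-\tau(2,\cdot)$ in the $j$th selected round, when the other reports are drawn from $\omega$. Put $P_j=(\omega_1+\omega_2)\ell_j$. This polynomial has degree at most $m-1$ in $u$ and at most $m$ in each other coordinate. Strict truthfulness requires

$$\int uP_jL_jg\,d\nu>0>\int(1-u)P_jL_jg\,d\nu. \tag{6}$$

Under selective learning, $g$ does not depend on $z$, and $L_j(u,x,z)=L_j(u,x,z^*)L_j(u^*,x^*,z)$. In that case we replace $P_j$ by $\int P_j\,L_j(u^*,x^*,z)\,dz$ and freeze $z=z^*$ in $L_j$. This preserves (5), (6) and the degree bounds. Under either rule, $P_j$ and $L_j$ are now functions of $(u,\xi)$ determined by the transcript. We may assume $P_j\ne0$, since otherwise (6) is impossible.

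Let $\bar u$ be $u^*$ truncated after $k-1$ digits, and let $u_w=\bar u+w\varepsilon$ for $0\le w<m$. Rescale $P_j$ so that the largest coefficient among the $m$ polynomials $P_j(u_w,\cdot)$ has modulus 1. By Lagrange interpolation in $u$, we have $P_j=O(1)$ and $\partial_uP_j=O(1/\varepsilon)$ when $|u-\bar u|\le m\varepsilon$, which covers the near profiles. On far profiles, $P_j=O(\varepsilon^{1-m})$. Writing $u=\bar u+(u-\bar u)$ in (6) and using (5), we obtain

$$\Big|\int P_jL_jg\,d\nu\Big|\le3\int|u-\bar u|\,|P_j|\,L_jg\,d\nu\le\varepsilon\,e^{o(B)}. \tag{7}$$

For at least $M'=\lceil M/m\rceil$ of the selected rounds, the largest coefficient occurs at the same digit $w$. Keep $M'$ such rounds and put

$$F_j(\xi)=P_j(u_w,\xi)\,L_j(u_w,\xi).$$

**Step 3: many of these equations are independent.** We use a Wronskian, in the manner of Voorhoeve and van der Poorten [14]. Take a cube of side $\rho$ in $[1/3,2/3]^d$ containing $\xi^*$. At complex points within $\rho$ of this cube, each factor of $L_j(u_w,\cdot)$ is $1+O(\rho)$. Hence at these points

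$$e^{-O(M)}\le|L_j(u_w,\cdot)|\le e^{O(M)}. \tag{8}$$

If $\xi$ includes $z$, use (F2) to fix $z=z^\circ$ in the middle half of the cube so that every $P_j(u_w,\cdot,z^\circ)$ has a coefficient of modulus at least $(\rho/M)^{O(1)}=e^{-o(B)}$. Only $x$ now varies. Define

$$\Lambda(x)=x\prod_{S\ne\emptyset,\{3\}}\omega(S).$$

This polynomial has degree at most $2^N$, lies in $(0,1]$ on $[1/3,2/3]$, and has $\Lambda'(0)\ge c$.

Consider the $K=(m+1)M'$ functions $\phi=x^lL_j$ with $0\le l\le m$. Their orders of vanishing at $x=0$, namely $\alpha(\phi)=\alpha_j+l$, are distinct. Each $\phi$ is a constant times a product of powers of the factors of $\Lambda$. By induction on $i$, the function $\Lambda^i\phi^{(i)}/\phi$ is therefore a polynomial of degree at most $2^Ni$. So

$$W(x)=\det\left(\frac{\Lambda^i\phi^{(i)}}{i!\,\phi}\right)_{\phi,\ 0\le i<K}$$

is a polynomial of degree $O(K^2)$, however large the exponents in $L_j$ may be. Its value at zero is

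$$W(0)=\Lambda'(0)^{K(K-1)/2}\det\left(\binom{\alpha(\phi)}{i}\right)_{\phi,i}.$$

The last determinant is an integer, and it is nonzero by Vandermonde's formula. By (F1) and (2), some $x^\circ$ in the middle half of the cube's $x$-range has

$$|W(x^\circ)|\ge\rho^{O(K^2)}=e^{-o(B)M}.$$

By (8) and $\Lambda\le1$, the Taylor matrix $(\phi^{(i)}(x^\circ)/i!)$ also has determinant of modulus at least $e^{-o(B)M}$. By Cauchy's estimate, its entries are at most $e^{O(M)}\rho^{-K}=e^{o(B)}$.

For each $j$, let $x^l$ carry the largest coefficient of $P_j$, and replace the row of $x^lL_j$ by the row of $F_j$. This multiplies the determinant by that coefficient, so both bounds survive. The determinant is at most the product of the singular values of the $M'$ new rows, times the lengths of the other rows. These singular values therefore have product at least $e^{-o(B)M}$, and each is at most $e^{o(B)}$. It follows that $r=\lceil M'/2\rceil$ of them are at least $e^{-o(B)}$.

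Thus there is an $r$-dimensional subspace $U\subseteq\mathbb R^{M'}$ such that, for every unit vector $y\in U$, the function $\sum_jy_jF_j$ has a Taylor coefficient at $x^\circ$ of order below $K$ and modulus at least $e^{-o(B)}$. By Cauchy's estimate, its maximum modulus on the disc of radius $\rho/2$ is at least $e^{-o(B)}$. Now (8) and (F3) give

$$\max_{x\text{ real},\ |x-x^\circ|\le\rho/8}\Big|\sum_jy_jF_j\Big|\ge e^{-o(B)}\qquad(y\in U,\ |y|=1). \tag{9}$$

**Step 4: the noise is unlikely to satisfy them.** The integrals on the left of (7) are affine in the grid values of $G_{k,w}$. Consider the $O(1/h)$ grid points $v$ within $O(h)$ of the segment in (9). Their interpolation tents lie inside the cube. Let $Z_{jv}$ be the coefficient of the value at $v$ in the $j$th integral.

Near profiles with $w_k=w$ have $\nu$-probability $m^{-k}$ and satisfy $u=u_w+O(\varepsilon^{m+1})$. Far profiles have $|P_jL_j|=O(\varepsilon^2)$. A tent has integral $h^d$, and $F_j$ varies by at most $he^{o(B)}$ on it, by (8). Therefore

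$$Z_{jv}=\beta\,3^dm^{-k}h^{d+2}\big(F_j(v)+O(he^{o(B)})\big).$$

The error term is negligible against (9), because $h=e^{-B/(2N+2)}$. So $Z$ has $r$ singular values of size at least $h^Ne^{-o(B)}$. It has at most $O(M/h)^r$ minors of order $r$, and by the Cauchy–Binet formula one of them has modulus at least

$$(h^{N+1}e^{-o(B)})^r=(\varepsilon^{1/2}e^{-o(B)})^r.$$

Condition on all noise variables except the $r$ belonging to the columns of this minor. The inequalities (7) for its rows confine these variables to a set of volume at most $(\varepsilon^{1/2}e^{o(B)})^r\le e^{-rB/3}$. Since $r\ge M/(2m)$, this proves (4) and the theorem. ∎

## 4. HELPFUL REPORTING

We now show that the payment of [8] reaches the barrier. For a distribution $q$ of full support and a reference report $a^*$ from the same round, let

$$\tau(a,a^*)=\mathbf 1[a=a^*]/q_a.$$

Call $b$ *tempting* if an agent holding some $a\ne b$ does at least as well by reporting $b$ against honest peers. That is, $Q_{ab}/q_b\ge Q_{aa}/q_a$.

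**Definition 1.** A behavior is *responsive* if agents are truthful when no answer is tempting, and otherwise all report one tempting answer, chosen arbitrarily.

A responsive behavior is pooling. It is a strict equilibrium in every round, since leaving a unanimous report earns zero. With two answers, a tempting answer is one that $q$ underrepresents, so these are the helpful lies of [8] and the untruthful phases of [12].

Write $q_a\propto e^{v_a}$. No answer is tempting exactly when each difference $v_a-v_b$ lies in its *window*

$$I_{ab}=\Big(\log\frac{Q_{ab}}{Q_{bb}},\ \log\frac{Q_{aa}}{Q_{ab}}\Big).$$

By the Cauchy–Schwarz inequality, this window is nonempty unless $\omega_a/\omega_b$ is constant. Condition (1) excludes that for the prior, and hence for all its posteriors. The choice $v_a=\frac12\log Q_{aa}$ hits all midpoints at once. The existence of a truthful $q$ was proved in [12].

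### 4.1 Payment mechanisms

The principal does not see which rounds are honest. He can nevertheless treat every report as a hint about where the windows lie, because only honest rounds give false hints or move the windows. The search below adapts weighted majority [9], weight sharing [6] and median queries for a moving target [3].

**Theorem 2.** *There is a mechanism with the following property. For every admissible prior there is $c>0$ such that, for every responsive behavior, every realization of the opinions and every $T$,*

$$H_T\ge c\sqrt T-1.$$

*Moreover $H_T\ge cT-1$ if $N=2$, or if $N=3$ and (1) persists.*

*Proof.* **States.** Join each dyadic interval of $\mathbb R$ to its parent, its two children and its two neighbors of equal length. This graph has degree 5. A *state* $\sigma$ assigns a dyadic interval to each pair $a<b$, in such a way that some vector $c^\sigma$ has every difference $c^\sigma_a-c^\sigma_b$ in its assigned interval. Fix one such vector for each state. Let $\operatorname{dist}(\sigma,\sigma')$ be the sum of the graph distances over all pairs, and put

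$$J(\sigma,\sigma')=2^{-\binom N2}10^{-\operatorname{dist}(\sigma,\sigma')}.$$

Then $\sum_{\sigma'}J(\sigma,\sigma')\le1$. The principal keeps weights $\pi(\sigma)$ with total $\Pi$. Initially $\pi=J(\sigma_{-1},\cdot)$, where $\sigma_{-1}$ assigns $[0,1)$ to every pair.

**The payment.** Say that $\sigma$ *excludes* $b$ at $v$ if $b$ maximizes $v_b-c_b^\sigma$. The principal picks a minimizer $v$ of

$$\sum_\sigma\pi(\sigma)\Big[\max_a(v_a-c_a^\sigma)-\max_a(-c_a^\sigma)\Big]-\frac\Pi N\sum_av_a.$$

This function is finite, convex, and invariant under adding a constant to all coordinates. It grows linearly along every ray in $\{\sum_av_a=0\}$, so a minimizer exists. The right derivative there in coordinate $b$ is nonnegative. This says that *every answer is excluded by states of total weight at least $\Pi/N$.* The principal announces $q_a\propto e^{v_a}$.

**The update.** He takes any answer reported in the round and halves the weights of the states that exclude it. He then replaces $\pi$ by $\pi+\pi J/(4N)$. Each round multiplies $\Pi$ by at most

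$$\Big(1-\frac1{2N}\Big)\Big(1+\frac1{4N}\Big)\le e^{-1/(4N)}.$$

Consider the belief after $j$ honest rounds. Let $\sigma_j$ assign to each pair the dyadic interval that contains the midpoint of $I_{ab}$ and has length in $[|I_{ab}|/8,|I_{ab}|/4)$. This is a state, and the differences of $c=c^{\sigma_j}$ lie in the windows.

If $b$ is tempting, then $v_a-v_b\ge\log(Q_{aa}/Q_{ab})>c_a-c_b$ for some $a$, so $\sigma_j$ does not exclude $b$. Its weight therefore never falls in a lost round. In an honest round, $\sigma_{j+1}$ receives at least the fraction $J(\sigma_j,\sigma_{j+1})/(8N)$ of that weight. Comparing $\pi(\sigma_{H_T})$ with $\Pi$ after $T$ rounds gives

$$T=O\Big(\sum_{j=0}^{H_T}\big(1+\operatorname{dist}(\sigma_{j-1},\sigma_j)\big)\Big). \tag{10}$$

**How far the windows move.** Constants may now depend on $p$. Let $Y=\omega_a/\omega_b$, and let a prime denote the belief reweighted by $\omega_b^2$. Then

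$$|I_{ab}|=\log\Big(1+\frac{\operatorname{Var}'Y}{(\mathbb E'Y)^2}\Big),$$

which is within constant factors of $\operatorname{Var}Y$. One report multiplies the belief by a density between $\kappa$ and $1/\kappa$, so it changes $|I_{ab}|$ by a bounded factor. After $j$ honest rounds, the windows have length at least $e^{-O(j+1)}$ and lie in $[\log\kappa,-\log\kappa]$. The $j$th term of (10) is thus $O(j+1)$, which proves the first bound.

Suppose now that $N\le3$ and (1) persists. Condition (1) says precisely that $\log(\mu_a/\mu_b)\in I_{ab}$ for all pairs. A report $e$ changes $\mu_a/\mu_b$ to $Q_{ae}/Q_{be}$. For $e\in\{a,b\}$, the logarithm of this value is an endpoint of $I_{ab}$, so the change is $O(|I_{ab}|)$. Furthermore

$$\frac{\mu_a}{\mu_b}=\sum_e\Pr[e|b]\,\frac{Q_{ae}}{Q_{be}},\qquad \Pr[e|b]\ge\kappa. \tag{11}$$

At most one other $e$ exists, so (11) forces its change to be $O(|I_{ab}|)$ as well. The new window contains the new value of $\log(\mu_a/\mu_b)$ and has comparable length. Every term of (10) is therefore $O(1)$. ∎

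With four answers, (11) has two further terms, and large changes in them can cancel. This is what allows Theorem 1 to hold while (1) persists.

### 4.2 Convergence

A round with differing reports is certainly honest under a pooling behavior. The principal can therefore publish, as the result of the poll, the $q$ of the latest such round (or the uniform distribution if there is none). Call it $\hat q_T$.

**Theorem 3.** *(a) For the mechanism of Theorem 2, any admissible prior and any responsive behavior, $|\hat q_T-\omega|$ is $O(T^{-1/4})$ in probability. If $N=2$, it is $O(T^{-1/2})$ in probability.*

*(b) Let $N\ge3$ and $f(T)\to\infty$. For every mechanism, pooling behavior and estimator $\hat\omega_T$ based on the first $T$ rounds, some admissible prior has*

$$\liminf_{T\to\infty}\ \Pr\big[\,|\hat\omega_T-\omega|\le T^{-1/4}/f(T)\,\big]=0.$$

Part (b) applies in particular to the public histogram of [8], whenever its lost rounds are pooling.

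*Proof.* (a) Let $\mu^j$ be the posterior mean after $mj$ opinions of the list, and $V_j$ the posterior expectation of $|\omega-\mu^j|^2$. Comparison with the sample mean gives $\mathbb EV_j\le1/j$. The sequence $\mu^j$ is a martingale and $V_j$ is a nonnegative supermartingale. By the maximal inequalities,

$$\sup_{j\ge j_0}\big(|\mu^j-\omega|+V_j\big)=O(j_0^{-1/2})\quad\text{in probability}.$$

In honest round $j+1$, the announced $q$ respects the windows, and $Q_{ab}=\mu_a^j\mu_b^j+O(V_j)$. Hence $q=\mu^j+O(V_j)$. Let $j_0$ be half the bound of Theorem 2, rounded down. With probability $1-e^{-\Omega(j_0)}$, one of the honest rounds $j_0+1,\dots,2j_0$ has differing reports. Then $\hat q_T=\mu^j+O(V_j)$ for some $j\ge j_0$, as required.

(b) Use the priors of Theorem 1 for selective learning, with $T=T_k$ and $n=n_k$. Except with probability $o(1)$ we have $H_T<n$. On that event the estimator is a function of the noise, the seed and the first $mn$ opinions of the list.

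At the cost of a factor 3, again draw $\omega$ from $\nu$. Condition on the noise, the seed, $u$ and $z$. The information about $x$ in these opinions consists of $n'\le mn$ Bernoulli$(x)$ trials, with $n'$ independent of $x$. Any guess based on them is within $\delta$ of $x$ with probability at most

$$6\delta\sum_{i=0}^{n'}\ \max_{1/3\le x\le2/3}\binom{n'}{i}x^i(1-x)^{n'-i}=O(\delta\sqrt n).$$

On the support of $\nu$, the coordinate $x$ is a Lipschitz function of $\omega$. Taking $\delta=O(T^{-1/4}/f(T))$ and using $n\le f(T)\sqrt T$ gives the bound $O(f(T)^{-1/2})$. The probability in (b), averaged over the prior, thus tends to zero along $T_k$. Fatou's lemma yields a fixed prior. ∎

## 5. NUMERICAL EXAMPLE

Take four answers, with $\omega=(su,\ s(1-u),\ (1-s)x,\ (1-s)(1-x))$. Let $s$ be $0.4$ or $0.6$. Independently, let $(u,x)$ be $(0.5001,\,0.55)$ or $(0.4999,\,0.45)$, all with equal probabilities. This prior satisfies (1). To separate opinions 1 and 2, the principal needs

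$$\Big|\frac{q_1}{q_1+q_2}-\frac12\Big|<2\cdot10^{-8}.$$

An honest report of 1 moves this interval by about half its width, as in a binary poll. An honest report of 3 moves it by $10^{-5}$, or 250 widths, although (1) still holds.

Had the values of $x$ been $0.551$ and $0.449$, the initial interval would have been the same. After a report of 3, the intervals for the two priors would be five widths apart. Having found the interval once, the principal must search for it again.

## 6. DISCUSSION

Like the impossibility theorem of [8], our lower bounds concern exact, strict equilibria. The hard priors are singular and make two opinions almost interchangeable. We claim nothing about approximate equilibria, mixed strategies, or payments that wait for later rounds. The bounds hold along a sparse sequence of times, which suffices to rule out any faster guarantee.

Under full learning, a factor $\sqrt{\log T}$ separates Theorems 1 and 2. The accuracy bound of Theorem 3(b) also relies on pooling. A strategy that merges answers 1 and 2 but reports the others truthfully would reveal $x$ in our construction. Partly informative rounds are therefore a natural route to faster convergence, even though they cannot make honest rounds frequent.

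The mechanism of Theorem 2 keeps countably many weights, and we make no claim about its computational cost. Its published result is $\hat q_T$ rather than the raw histogram, which may consist mostly of lies. Its guarantees hold for responsive agents, and other equilibria exist.

## 7. CONCLUSION

When agents learn from honest rounds and the prior is an arbitrary admissible one, a binary poll can keep a constant fraction of its rounds strictly truthful. With three or more answers, order $\sqrt T$ such rounds can be guaranteed and no more. With four or more, even persistent self-prediction does not help. Under pooling lies, the slow convergence noted in [8] is thus unavoidable for every payment rule of this kind, and the best rate is $T^{-1/4}$.
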